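# Loss-Independent Limits of Private Gaussian Descent in the Predict-then-Optimize Framework

Claude

*Autonomous unpublished manuscript*

A standard way to train a "Smart Predict-then-Optimize" (SPO) model privately is to run gradient descent with Gaussian noise on a surrogate loss. We prove limits on this method that hold for every loss, model size and number of iterations. We assume $n$ independent records from a finite space $\mathcal Z$ and the usual noise calibration with $\varepsilon\le 1$ and $\delta\le(60n)^{-2}$, without amplification by subsampling. Under these assumptions, the whole training run can be simulated to constant total variation error by $O(1+n^2\varepsilon^2\ln|\mathcal Z|)$ statistical queries of tolerance $\Omega(1/(n\varepsilon))$. For fixed $\varepsilon$ and a fixed small regret $\alpha$, choosing among $d$ decisions requires $\Omega(\sqrt d)$ records, and competing with the best linear predictor on $p$ binary features requires $p^{\Omega(1/\alpha^2)}$ records. The exponential mechanism needs only $O(\ln d)$ and $O(p^2)$. The proofs rest on a dimension-free fact: a sum of sufficiently short independent vectors becomes almost log-concave after Gaussian smoothing.

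*Key words:* Differential Privacy, Smart Predict-then-Optimize, Noisy Gradient Descent, Statistical Queries, Log-Concavity.

## 1. Introduction

Operational decisions are increasingly learned from personal records. The SPO framework of Elmachtoub and Grigas (2022) judges a prediction by the cost of the decision it induces. Differential privacy (Dwork et al. 2006) limits what that decision reveals about any one record.

Wang and Qin combine the two through first-order methods modeled on the Gaussian and exponential mechanisms. They analyze the convex SPO+ surrogate, pass to the SPO loss under distributional conditions, and ask for algorithms with stronger guarantees for the SPO loss itself.

The natural response is to keep Gaussian descent and improve everything else, using a better surrogate, a larger model or more iterations. Without privacy this freedom is very powerful: with precise gradients, gradient descent can simulate any efficient learning algorithm (Abbe et al. 2021). It is not evident that privacy removes this power. A private method may reuse its data indefinitely, and the noise on an average gradient may be far below the sampling error $1/\sqrt n$.

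We show that privacy does remove it. Our results for Gaussian descent assume a finite record space and the noise condition (1) below. That condition holds for the calibration of Wang and Qin when $\varepsilon\le1$ and $\delta\le(60n)^{-2}$. We make three contributions.

1. We prove that Gaussian descent distinguishes a reference distribution from any alternative only as well as the mean of one fixed feature map allows (Theorem 2). The bound does not involve the number of parameters or iterations.

2. We deduce that the entire run can be simulated by a number of statistical queries quadratic in $n$ and linear in $\ln|\mathcal Z|$ (Theorem 3). Statistical query lower bounds thus become lower bounds on the *sample size* of Gaussian descent, even with unlimited computation.

3. We obtain exponential separations between Gaussian descent and the exponential mechanism for the true SPO loss (Theorems 4–6). They hold for linear programs over the simplex and for linear predictors with a scalar decision.

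### 1.1. Related Literature

Optimal rates for private convex optimization are due to Bassily et al. (2014, 2019). Their lower bounds apply to all private algorithms, so they cannot separate one mechanism from another. Menart and Nikolov (2025) study optimizers with private gradient oracles and bound the number of gradient evaluations for convex losses. We bound the number of records, for all losses.

Noisy sums can implement the statistical queries of Kearns (1998); see Blum et al. (2005) and Bassily et al. (2016). Theorem 3 is a converse. A converse was known for local privacy (Kasiviswanathan et al. 2011). Abbe et al. (2021) give one for gradient descent whose precision is coarse enough to hide the sampling error, which we do not assume.

The bounds closest in form to ours are those of Cheu and Ullman (2021) for selection and parity learning under pan-privacy and shuffle privacy. They follow the local-privacy selection bound of Ullman (2018), and their hybrid argument relies on a single pass over the data. Repeated adaptive use of the same records is the main difficulty here. It also matters that gradients are sums over records: with nonlinear low-sensitivity queries, Gaussian noise suffices for nearly optimal selection (Leeman and Manurangsi 2025).

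Our proofs borrow the duplicate-variable device from correlation inequalities (Lebowitz 1974) and a Gaussian shift estimate in the style of Banaszczyk (1993). The passage from Theorem 2 to Theorem 3 follows the multiplicative weights arguments of Hardt and Rothblum (2010) and Feldman (2017).

### 1.2. Notations

A record $z=(x,c)$ consists of a feature vector and a cost vector. Records lie in a finite set $\mathcal Z$ of arbitrary size, and the dataset is $\mathcal D=(z_1,\dots,z_n)$. For a distribution $P$ on $\mathcal Z$, we write $P\phi=\sum_zP(z)\phi(z)$. Total variation distance is $\mathrm{TV}$. The symbol $\|\cdot\|$ denotes the Hilbert space norm, which for tensors is the Frobenius norm. The density of $\mathcal N(0,\tfrac12I_m)$ is $\gamma(v)=\pi^{-m/2}e^{-\|v\|^2}$. Throughout, $K=1500$; we have not optimized this constant.

## 2. Preliminaries for Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if
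$$\mathbb P[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(\mathcal D')\in E]+\delta$$
for every event $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.

### 2.1. Exponential Mechanism

Suppose each of finitely many candidates has a score that changes by at most $2$ when a record is replaced. Choosing a candidate with probability proportional to $\exp(-\varepsilon\cdot\text{score}/4)$ is $(\varepsilon,0)$-private (McSherry and Talwar 2007).

### 2.2. Gaussian Mechanism

The Gaussian mechanism adds standard normal noise to a vector that moves by at most $\mu$ when a record is replaced. We call $\mu$ the *budget*. It is the parameter of Gaussian differential privacy (Dong et al. 2022). Our standing assumption is
$$\mu^{-2}\ge4\ln(60n).\tag{1}$$
In particular, $\mu\le1/4$. For the calibration $\mu=\varepsilon/\sqrt{2\ln(1/\delta)}$, condition (1) reads $\delta\le(60n)^{-2\varepsilon^2}$.

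### 2.3. Statistical Queries

A statistical query to $P$ with tolerance $\tau$ is a function $\phi:\mathcal Z\to[-1,1]$. Its answer is an arbitrary number within $\tau$ of $P\phi$. A statistical query algorithm sees such answers and no records.

## 3. Preliminaries for SPO

Let $S\subset\mathbb R^d$ be compact and convex, with $|c^\top w|\le1$ for all possible costs $c$ and all $w\in S$. Fix a solver $w^*(c)\in\arg\min_{w\in S}c^\top w$. The SPO loss of a prediction $\hat c$ is $c^\top w^*(\hat c)-c^\top w^*(c)$.

A *policy* is a map $x\mapsto w(x)\in S$. A predictor $\hat c(\cdot)$ induces the policy $w^*(\hat c(x))$.

**Definition 2.** The regret of an algorithm with output policy $\hat w$, relative to a class $\mathcal W$ of policies, is
$$\mathcal R(P)=\mathbb E\big[c^\top\hat w(x)\big]-\min_{w\in\mathcal W}\mathbb E\big[c^\top w(x)\big],$$
where $\mathcal D\sim P^n$ and $(x,c)\sim P$ is a fresh record.

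For induced policies this is the excess SPO risk. Our lower bounds allow $\hat w$ to be any policy. The following standard bound is our point of comparison.

**Lemma 1.** *For a finite class $\mathcal W$, the exponential mechanism with score $\sum_ic_i^\top w(x_i)$ has*
$$\mathcal R(P)\le2\sqrt{\frac{2\ln(2|\mathcal W|)}n}+\frac{4\ln|\mathcal W|}{n\varepsilon}.$$

## 4. Smoothing

A sum of $n$ short vectors in a high-dimensional space can be far from Gaussian in total variation, even after noise is added. Its density is nevertheless almost log-concave at every point.

**Theorem 1 (Smoothing).** *Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^m$ with $\|X_i\|\le\mu/2$. Put*
$$\rho(v)=\mathbb E\,\gamma\Big(v-\sum_iX_i\Big),\qquad \eta=2n\exp\Big(-\frac{\pi^2}{32\mu^2}\Big).$$
*If $\eta<1/2$, then for all $v\in\mathbb R^m$,*
$$\nabla^2\ln\rho(v)\preceq\frac{4\eta\ln(2e/\eta)}{1-2\eta}\,I.$$
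*In particular, $\nabla^2\ln\rho\preceq I$ under (1).*

We need the bound at every $v$, because an adaptive algorithm chooses the vectors in light of what it has observed.

Our proofs use two classical results; see Ledoux (2001).

**Lemma 2 (Prékopa–Leindler).** *Let $f_1,f_2,f_3\ge0$ be integrable on $\mathbb R^m$ with $f_3(\frac{u+u'}2)\ge\sqrt{f_1(u)f_2(u')}$ for all $u,u'$. Then $\int f_3\ge(\int f_1\int f_2)^{1/2}$.*

**Lemma 3 (Bakry–Émery, Herbst).** *Let $\nu$ be a smooth positive probability density on $\mathbb R^m$ with $-\nabla^2\ln\nu\succeq I$. Every $\ell$-Lipschitz function $F$ satisfies $\mathbb E_\nu e^{F}\le\exp(\mathbb E_\nu F+\ell^2/2)$.*

## 5. The Gaussian Descent Method

We use a definition broad enough to cover every choice of surrogate and model.

> **Algorithm 1: Gaussian Descent with budget $\mu$**
>
> **Input:** dataset $\mathcal D$. Draw a seed $\omega$ independently of $\mathcal D$.
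>
> **for** $t=1,\dots,T$ **do**
>
> 1. Choose maps $g_{t,1},\dots,g_{t,n}:\mathcal Z\to\mathbb R^{m_t}$ as measurable functions of $(\omega,y_1,\dots,y_{t-1})$.
> 2. Observe $y_t=\sum_ig_{t,i}(z_i)+\mathcal N(0,I_{m_t})$.
>
> **Output:** any function of the transcript $(\omega,y)$, where $y=(y_1,\dots,y_T)$.
>
> **Budget:** $\sum_t\|g_{t,i}(z)\|^2\le\mu^2/4$ for all $i,z,\omega,y$.

The Gaussian method of Wang and Qin has gradients bounded by $L$ and noise variance $\sigma^2=8L^2T\ln(1/\delta)/(n\varepsilon)^2$. Taking $g_{t,i}$ to be the gradient divided by $n\sigma$ gives Algorithm 1 with $\mu=\varepsilon/\sqrt{2\ln(1/\delta)}$.

The definition also covers nonconvex losses with clipping, momentum, and noisy second-order information. It covers minibatches when each participation of a record is charged in full. It gives no credit for amplification by subsampling.

Write $\mathcal A(P)$ for the law of the transcript when $\mathcal D\sim P^n$.

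**Theorem 2 (Kernel Bound).** *Let $\mathcal A$ be a Gaussian descent whose budget satisfies (1), and let $Q$ be a distribution on $\mathcal Z$. There is a map $\Phi$ from $\mathcal Z$ to the unit ball of a Hilbert space such that, for every distribution $P$ on $\mathcal Z$,*
$$\mathrm{TV}\big(\mathcal A(P),\mathcal A(Q)\big)\le Kn\mu\,\|P\Phi-Q\Phi\|.$$

The content of the theorem is that $\Phi$ is chosen before $P$. A bounded feature map cannot respond strongly to many uncorrelated alternatives at once.

To prove it, we move continuously from $Q$ to $P$ and follow the posterior law of half of the noise, given the transcript. This law changes at a rate bounded by the posterior mean of a function $\Lambda$ with a Lipschitz logarithm. The danger is that a rare event on which $\Lambda$ is large gains probability exponentially fast along the path. Theorem 1 makes every posterior on the path strongly log-concave. The mean of $\Lambda$ is then comparable to its typical value, which rules this out.

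Theorem 2 also provides queries that expose a wrong guess about $P$, and so leads to a simulator. Appending the coordinate $\sqrt{1-\|\Phi(z)\|^2}$ preserves the theorem, and $\mathcal Z$ is finite. We may therefore take $\Phi$ to be finite-dimensional with $\|\Phi(z)\|=1$.

> **Algorithm 2: Simulation by Statistical Queries**
>
> **Input:** a Gaussian descent $\mathcal A$, a query count $N$, a tolerance $\tau$. Let $Q_1$ be uniform on $\mathcal Z$.
>
> **for** $k=1,\dots,N$ **do**
>
> 1. Let $\Phi_k$ be the unit-norm map of Theorem 2 for $Q_k$. Draw a standard Gaussian vector $u$ and put $\phi_k(z)=\operatorname{sign}\langle u,\Phi_k(z)\rangle$.
> 2. Query $\phi_k$, and let $b_k$ be the answer minus $Q_k\phi_k$.
> 3. Put $\lambda_k=\operatorname{sign}(b_k)(|b_k|-\tau)_+$ and $Q_{k+1}\propto Q_ke^{\lambda_k\phi_k}$.
>
> **Output:** a transcript drawn from $\mathcal A(Q_k)$, with $k$ uniform in $\{1,\dots,N\}$.

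**Theorem 3 (Simulation).** *Under (1), for every $P$ and every valid way of answering the queries, the output law of Algorithm 2 is within total variation distance*
$$3Kn\mu\left(\sqrt{\frac{\ln|\mathcal Z|}N}+\tau\right)$$
*of $\mathcal A(P)$.*

Thus error $\beta$ is achieved with $O(1+n^2\mu^2\ln|\mathcal Z|/\beta^2)$ queries of tolerance $\Omega(\beta/(n\mu))$. The simulator need not be computationally efficient. This does not affect the transfer of statistical query lower bounds, which count only queries.

## 6. From the Kernel Bound to SPO

We apply Theorem 2 to families of uncorrelated alternatives.

**Lemma 4.** *Let $f_1,\dots,f_J$ be orthonormal in $L^2(Q)$, and suppose each $P_j=(1+\alpha f_j)Q$ is a distribution, where $\alpha>0$. Under (1),*
$$\frac1J\sum_j\mathrm{TV}\big(\mathcal A(P_j),\mathcal A(Q)\big)\le\frac{Kn\mu\alpha}{\sqrt J}.$$

The first application has no features. The task is to choose among $d$ decisions.

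**Theorem 4 (Lower Bound).** *Let $S$ be the probability simplex in $\mathbb R^d$ with $d\ge2$, let $c\in\{\pm1\}^d$, and let $\mathcal W$ consist of the vertices of $S$. For every Gaussian descent satisfying (1), some $P$ has*
$$\mathcal R(P)\ge\frac14\min\left\{1,\frac{\sqrt d}{4Kn\mu}\right\}.$$

The second concerns linear predictors, the class used by Wang and Qin. For $I\subseteq\{1,\dots,p\}$, let $\chi_I(x)=\prod_{j\in I}x_j$. Under $P_I$, the feature $x$ is uniform on $\{\pm1\}^p$ and the cost is $c=\chi_I(x)$.

**Theorem 5 (Lower Bound).** *Let $S=[-1,1]$, $x\in\{\pm1\}^p$ and $c\in\{\pm1\}$. Every Gaussian descent satisfying (1) has the following properties.*

*(i) Every nonempty family $\mathcal I$ of sets contains an $I$ such that, under $P_I$,*
$$\mathbb E[c\,\hat w(x)]\ge-\frac{1+Kn\mu}{\sqrt{|\mathcal I|}}.$$

*(ii) Let $\mathcal W$ consist of the policies induced by linear predictors $\hat c=Bx$. For every odd $k\le p$, some $P$ has*
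$$\mathcal R(P)\ge\frac1{\sqrt{2k}}-(1+Kn\mu)\binom pk^{-1/2}.$$

**Theorem 6 (Upper Bound).** *The following bounds hold for every $P$.*

*(i) In the setting of Theorem 4, the exponential mechanism has regret $O(\sqrt{\ln d/n}+\ln d/(n\varepsilon))$. A one-step Gaussian descent, which perturbs the average cost and then optimizes, has regret $O(\sqrt{\ln d/n}+\sqrt{d\ln d}/(n\mu))$.*

*(ii) In the setting of Theorem 5(ii), the exponential mechanism has regret $O(p/\sqrt n+p^2/(n\varepsilon))$.*

On the simplex, no surrogate improves the worst-case privacy term of noisy prediction followed by optimization by more than $O(\sqrt{\ln d})$. Changing the mechanism improves its dependence on $d$ exponentially.

For linear predictors, Theorem 5(ii) shows that worst-case regret at most $1/(2\sqrt k)$ forces
$$1+Kn\mu\ge\frac15\sqrt{\frac1k\binom pk}.$$
For fixed $\alpha\le1/2$, take the largest odd $k\le1/(4\alpha^2)$. Regret $\alpha$ then requires $p^{\Omega(1/\alpha^2)}$ records as $p\to\infty$. With $k$ near $p/2$, regret $1/(2\sqrt p)$ requires $\Omega(2^{p/2}/p)$ records, while the exponential mechanism needs $O(p^3/\varepsilon)$ for $\varepsilon\le1$. These instances lie outside the distributional conditions under which Wang and Qin pass from SPO+ to SPO.

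Theorem 5(i) also shows that learning parities by Gaussian descent under (1) takes $\Omega(2^{p/2}/\mu)$ records. A polynomial-time private algorithm needs only $O(p/\varepsilon)$ for constant accuracy and confidence (Kasiviswanathan et al. 2011).

Some restriction on $\mu$ is necessary. When $\mu$ is a large multiple of $\sqrt p$, one noisy histogram reveals the dataset with high probability, and $O(p)$ records identify the parity.

## 7. Conclusion

Under condition (1), Gaussian descent is limited to what statistical queries can learn, regardless of its surrogate, model and running time. Distribution-free SPO guarantees with polynomial sample size for linear predictors therefore require a different mechanism.

Two extensions remain unproved. One is Theorem 2 for a constant budget $\mu$. The other is small-batch training with amplification by subsampling, where the budget as counted here may violate (1).

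## References

Abbe, E., P. Kamath, E. Malach, C. Sandon, N. Srebro. 2021. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*.

Banaszczyk, W. 1993. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen* **296** 625–635.

Bassily, R., V. Feldman, K. Talwar, A. Thakurta. 2019. Private stochastic convex optimization with optimal rates. *NeurIPS*.

Bassily, R., K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. 2016. Algorithmic stability for adaptive data analysis. *STOC*.

Bassily, R., A. Smith, A. Thakurta. 2014. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.

Blum, A., C. Dwork, F. McSherry, K. Nissim. 2005. Practical privacy: The SuLQ framework. *PODS*.

Cheu, A., J. Ullman. 2021. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*.

Dong, J., A. Roth, W. Su. 2022. Gaussian differential privacy. *Journal of the Royal Statistical Society B* **84**(1) 3–37.

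Dwork, C., F. McSherry, K. Nissim, A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.

Elmachtoub, A. N., P. Grigas. 2022. Smart "predict, then optimize". *Management Science* **68**(1) 9–26.

Feldman, V. 2017. A general characterization of the statistical query complexity. *COLT*.

Hardt, M., G. Rothblum. 2010. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Kasiviswanathan, S., H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. 2011. What can we learn privately? *SIAM Journal on Computing* **40**(3) 793–826.

Kearns, M. 1998. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* **45**(6) 983–1006.

Lebowitz, J. L. 1974. GHS and other inequalities. *Communications in Mathematical Physics* **35** 87–92.

Ledoux, M. 2001. *The Concentration of Measure Phenomenon*. American Mathematical Society.

Leeman, E., P. Manurangsi. 2025. Nearly-optimal private selection via Gaussian mechanism. Preprint.

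McSherry, F., K. Talwar. 2007. Mechanism design via differential privacy. *FOCS*.

Menart, M., A. Nikolov. 2025. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.

Ullman, J. 2018. Tight lower bounds for locally differentially private selection. arXiv:1802.02638.

Wang, S., H. Qin. Privacy-enhanced methods for the predict-then-optimize framework. Manuscript.

## A. Proof of Theorem 1

**[Part I] Two copies.** Let $(X_i')$ be an independent copy of $(X_i)$. Put $s=\frac12\sum_i(X_i+X_i')$ and $a_i=X_i-X_i'$, so that $\|a_i\|\le\mu$.

Swapping each pair $(X_i,X_i')$ according to an independent uniform sign $\sigma_i$ preserves the joint law. After the swaps, the two sums are $s+b$ and $s-b$, where $b=\frac12\sum_i\sigma_ia_i$. The parallelogram identity gives
$$\rho(v+h)\rho(v-h)=\pi^{-m}\,\mathbb E\big[e^{-2\|v-s\|^2}F(h)\big],\qquad F(h)=\mathbb E_\sigma e^{-2\|h-b\|^2}.\tag{2}$$
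Let $u\sim\mathcal N(0,I_m)$. The Gaussian characteristic function yields
$$F(h)=\mathbb E_u\big[\cos(2u\cdot h)\,\kappa(u)\big],\qquad\kappa(u)=\prod_i\cos(a_i\cdot u).$$
If $\kappa$ were nonnegative, $F$ would be largest at $0$ and $\rho$ would be log-concave. We show that the negative part of $\kappa$ is small relative to its positive part.

**[Part II] The negative part.** Fix the vectors $a_i$. Define
$$U=\{u:|a_i\cdot u|\le\pi/4\text{ for all }i\},\qquad M=\sup_h\mathbb E|\kappa(u+h)|,\qquad M_U=\mathbb E[\kappa(u)\mathbf 1_U(u)].$$
Here $0<M\le1$, and $\kappa>0$ on $U$.

For a unit vector $\mathbf e$ and $t\ge0$, a Gaussian shift gives
$$\mathbb E\big[|\kappa(u+h)|e^{t\,\mathbf e\cdot u}\big]=e^{t^2/2}\,\mathbb E|\kappa(u+h+t\mathbf e)|\le e^{t^2/2}M.$$
Applying Markov's inequality for $\mathbf e$ and $-\mathbf e$, we obtain
$$\mathbb E\big[|\kappa(u+h)|\,\mathbf 1\{|\mathbf e\cdot u|>t\}\big]\le2e^{-t^2/2}M.\tag{3}$$
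Take $\mathbf e=a_i/\|a_i\|$ and $t=\pi/(4\mu)$, and sum over the nonzero $a_i$. For every $h$,
$$\mathbb E\big[|\kappa(u+h)|\,\mathbf 1_{U^c}(u)\big]\le\eta M.\tag{4}$$

Next, whenever $|\theta_1+\theta_2|\le\pi/2$,
$$|\cos\theta_1\cos\theta_2|=\tfrac12\big|\cos(\theta_1+\theta_2)+\cos(\theta_1-\theta_2)\big|\le\cos^2\frac{\theta_1+\theta_2}2.$$
Hence $|\kappa(u+h)\kappa(u'-h)|\le\kappa(\frac{u+u'}2)^2$ for $u,u'\in U$.

Let $\varphi$ be the standard Gaussian density. It is log-concave and $U$ is convex, so Lemma 2 applies to
$$f_1=\varphi\mathbf 1_U|\kappa(\cdot+h)|,\qquad f_2=\varphi\mathbf 1_U|\kappa(\cdot-h)|,\qquad f_3=\varphi\mathbf 1_U\kappa.$$
Since $f_2(u)=f_1(-u)$, we get $\mathbb E[|\kappa(u+h)|\mathbf 1_U(u)]\le M_U$.

Adding (4) and taking the supremum over $h$ gives $M\le M_U+\eta M$. Using (4) again at $h=0$,
$$F(0)\ge M_U-\eta M\ge(1-2\eta)M.\tag{5}$$

**[Part III] The Hessian.** For a unit vector $\mathbf e$, inequalities (3) and (4) give
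$$\begin{aligned}
\partial_{\mathbf e}^2F(0)&=-4\,\mathbb E[(\mathbf e\cdot u)^2\kappa(u)]\le4\,\mathbb E\big[(\mathbf e\cdot u)^2|\kappa(u)|\mathbf 1_{U^c}(u)\big]\\
&\le4M\int_0^\infty\min\{\eta,2e^{-t/2}\}\,dt=8\eta\ln(2e/\eta)\,M.
\end{aligned}$$
By (5), this is at most $\frac{8\eta\ln(2e/\eta)}{1-2\eta}F(0)$ for every realization of the $a_i$.

Differentiate (2) twice in direction $\mathbf e$ at $h=0$. The left side becomes $2\rho(v)^2\,\partial_{\mathbf e}^2\ln\rho(v)$. The right side is at most $\frac{8\eta\ln(2e/\eta)}{1-2\eta}\rho(v)^2$. This proves the first claim.

Under (1), we have $\eta\le2n(60n)^{-\pi^2/8}\le1/30$, and the bound in the theorem is below $1$. □

## B. Proof of Theorem 2

Put $r=\mu/2\le1/8$, $\Delta=P-Q$, and $P_\theta=Q+\theta\Delta$ for $\theta\in[0,1]$.

**[Part I] Freezing the transcript.** Fix $(\omega,y)$, and let $m=\sum_tm_t$. All maps $g_{t,i}$ are now determined. Let $G_i(z)\in\mathbb R^m$ be the concatenation of $g_{1,i}(z),\dots,g_{T,i}(z)$, so that $\|G_i(z)\|\le r$. With $Z_1,\dots,Z_n$ independent of law $P_\theta$, define
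$$\rho_\theta(v)=\mathbb E\,\gamma\Big(v-\sum_iG_i(Z_i)\Big),\qquad q_\theta(\xi)=\gamma(\xi)\rho_\theta(y-\xi),\qquad f_\theta=\int q_\theta.$$

To interpret these quantities, write the noise of step $t$ as $\xi_t+\xi_t'$, with independent $\mathcal N(0,\frac12I)$ terms. By the chain rule, the density of $(y,\xi)$ given the seed and the dataset is
$$\gamma(\xi)\,\gamma\Big(y-\xi-\sum_iG_i(z_i)\Big).$$
Thus, for a run on $P_\theta$ with seed $\omega$, $q_\theta(\xi)$ is the joint density of $(y,\xi)$ and $f_\theta$ is the density of $y$.

Let $\nu_\theta=q_\theta/f_\theta$. Theorem 1 gives
$$-\nabla^2\ln\nu_\theta\succeq2I-I=I.\tag{6}$$

**[Part II] A slowly varying envelope.** Define
$$\Gamma_i(z,\xi)=\frac{\gamma(\xi-G_i(z))}{\gamma(\xi)}=e^{2\xi\cdot G_i(z)-\|G_i(z)\|^2},$$
$$A_{i,j}(\xi)=\sum_z\Delta(z)\,\Gamma_i(z,\xi)\,(2G_i(z))^{\otimes j},\qquad H_i(\xi)=\Big(\sum_{j\ge0}\|A_{i,j}(\xi)\|^2\Big)^{1/2}.$$
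The series converges because $\|2G_i\|\le1/4$.

We have $\nabla A_{i,j}=A_{i,j+1}$. The derivative of the sequence $(A_{i,j})_{j\ge0}$ in any unit direction therefore has norm at most $H_i$. By Grönwall's inequality,
$$H_i(\xi+h)\le e^{\|h\|}H_i(\xi).\tag{7}$$
Put
$$W_i(\xi)=e^{-2\xi\cdot QG_i}+e^{-2\xi\cdot PG_i},\qquad\Lambda=2\sum_iH_iW_i.$$
The function $\Lambda$ does not depend on $\theta$, and $\Lambda(\xi+h)\le e^{(1+2r)\|h\|}\Lambda(\xi)$. So either $\Lambda\equiv0$, or $\Lambda$ is positive and $\ln\Lambda$ is $\frac54$-Lipschitz.

We claim that
$$\|\partial_\theta q_\theta\|_{L^1}\le\int q_\theta\Lambda.\tag{8}$$
Let $V_i=\sum_{l\ne i}G_l(Z_l)$ and $\bar G_i=P_\theta G_i$. The product rule gives
$$\partial_\theta\rho_\theta(v)=\sum_i\mathbb E\big[\gamma(v-V_i)\,A_{i,0}(v-V_i)\big].$$
Take absolute values and substitute $\zeta=y-\xi-V_i-\bar G_i$, which exchanges the roles of the two halves of the noise. This yields
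$$\|\partial_\theta q_\theta\|_{L^1}\le\sum_i\int\mathbb E\big[\gamma(y-\zeta-V_i-\bar G_i)\big]\,\gamma(\zeta+\bar G_i)\,|A_{i,0}(\zeta+\bar G_i)|\,d\zeta.$$
We bound the three factors in turn.

- Jensen's inequality gives $\mathbb E\gamma(v-G_i(Z_i))\ge e^{-r^2}\gamma(v-\bar G_i)$ for every $v$. So the first factor is at most $e^{r^2}\rho_\theta(y-\zeta)$.
- The second is at most $\gamma(\zeta)e^{-2\zeta\cdot\bar G_i}\le\gamma(\zeta)W_i(\zeta)$, by convexity in $\theta$.
- The third is at most $e^rH_i(\zeta)$, by (7).

Since $e^{r+r^2}\le2$, inequality (8) follows.

**[Part III] Following the path.** We show that
$$(f_0-f_1)_+\le252\int q_0\Lambda.\tag{9}$$
If $\Lambda\equiv0$, this is immediate from (8). Otherwise put $a=\mathbb E_{\nu_0}\Lambda\in(0,\infty)$ and $D(\theta)=\|q_\theta-q_0\|_{L^1}$. The function $D$ is continuous, and $D(0)=0$.

Suppose $D(\theta)\le f_0/4$. By Markov's inequality, the set $\{\Lambda\le4a\}$ has $q_0$-mass at least $3f_0/4$, so it has $q_\theta$-mass at least $f_0/2$. Also $f_\theta\le5f_0/4$. Hence
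$$\nu_\theta(\Lambda\le4a)\ge\frac25,\qquad\mathbb E_{\nu_\theta}\Lambda^{-1}\ge\frac1{10a}.$$
By (6), Lemma 3 applies to $\pm\ln\Lambda$ and gives
$$\mathbb E_{\nu_\theta}\Lambda\cdot\mathbb E_{\nu_\theta}\Lambda^{-1}\le e^{25/16}<5.$$
Thus $\mathbb E_{\nu_\theta}\Lambda\le50a$. By (8),
$$\|\partial_\theta q_\theta\|_{L^1}\le63\,af_0\quad\text{whenever }D(\theta)\le f_0/4.$$

If $a<1/252$, integrating this bound shows that $D$ cannot reach $f_0/4$ on $[0,1]$. Then $|f_1-f_0|\le D(1)\le63af_0$. If $a\ge1/252$, then $f_0-f_1\le f_0\le252af_0$. Both cases give (9).

**[Part IV] The feature map.** From now on, $\mathbb E$ refers to $(\omega,y,\xi)$ in a run on $Q$. Integrating (9) over $(\omega,y)$ and applying Cauchy–Schwarz gives
$$\mathrm{TV}(\mathcal A(P),\mathcal A(Q))\le504\sum_i(\mathbb EH_i^2)^{1/2}(\mathbb EW_i^2)^{1/2}.\tag{10}$$

Let $b=(b_1,\dots,b_T)$ be bounded, with $b_t$ a function of $(\omega,y_1,\dots,y_{t-1})$. Each $\xi_t$ is independent of the past, so successive conditioning gives $\mathbb Ee^{2\xi\cdot b-\|b\|^2}=1$. Taking $b=G_i(z)$, $2G_i(z)$, $-2QG_i$ and $-2PG_i$, we obtain
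$$\mathbb E\Gamma_i(z,\xi)=1,\qquad\mathbb E\Gamma_i(z,\xi)^2\le e^{2r^2},\qquad(\mathbb EW_i^2)^{1/2}\le2e^{2r^2}\le2.1.$$

Writing $\Gamma_i$ for $\Gamma_i(z,\xi)$, define the random sequence of tensors
$$\Psi_i(z)=\big(\Gamma_i-1,\ \Gamma_i\,2G_i(z),\ \Gamma_i\,(2G_i(z))^{\otimes2},\ \dots\big).$$
Since $\sum_z\Delta(z)=0$, we have $H_i=\|P\Psi_i-Q\Psi_i\|$. Moreover,
$$\mathbb E\|\Psi_i(z)\|^2\le e^{2r^2}-1+e^{2r^2}\frac{\mu^2}{1-\mu^2}\le2\mu^2.$$

Let
$$\Phi(z)=\frac{(\Psi_1(z),\dots,\Psi_n(z))}{\mu\sqrt{2n}},$$
viewed in the Hilbert space of square-integrable functions of $(\omega,y,\xi)$. Then $\|\Phi(z)\|\le1$, and $\Phi$ depends only on $\mathcal A$ and $Q$. By Cauchy–Schwarz,
$$\sum_i(\mathbb EH_i^2)^{1/2}\le\sqrt2\,n\mu\,\|P\Phi-Q\Phi\|.$$
Substituting into (10) proves the theorem, since $504\cdot2.1\cdot\sqrt2<1500$. □

## C. Proof of Theorem 3

Let $\Delta_k=P\phi_k-Q_k\phi_k$. Since $|b_k-\Delta_k|\le\tau$, we have
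$$\lambda_k\Delta_k\ge\lambda_k^2,\qquad|\Delta_k|\le|\lambda_k|+2\tau.$$
Hoeffding's lemma gives
$$\mathrm{KL}(P\|Q_k)-\mathrm{KL}(P\|Q_{k+1})=\lambda_kP\phi_k-\ln Q_ke^{\lambda_k\phi_k}\ge\lambda_k\Delta_k-\frac{\lambda_k^2}2\ge\frac{\lambda_k^2}2.$$
As $\mathrm{KL}(P\|Q_1)\le\ln|\mathcal Z|$, every run satisfies
$$\Big(\frac1N\sum_k\Delta_k^2\Big)^{1/2}\le\sqrt{\frac{2\ln|\mathcal Z|}N}+2\tau.\tag{11}$$

For a unit vector $v$, we have $\mathbb E_u[u\operatorname{sign}\langle u,v\rangle]=\sqrt{2/\pi}\,v$. Conditionally on the past, therefore,
$$\|P\Phi_k-Q_k\Phi_k\|=\sqrt{\pi/2}\,\|\mathbb E_u[u\Delta_k]\|\le\sqrt{\pi/2}\,(\mathbb E_u\Delta_k^2)^{1/2}.$$
The last step is Bessel's inequality.

By convexity, the simulation error is at most $\frac1N\sum_k\mathbb E\,\mathrm{TV}(\mathcal A(P),\mathcal A(Q_k))$. Theorem 2, Jensen's inequality and (11) bound this by
$$Kn\mu\sqrt{\frac\pi2}\left(\sqrt{\frac{2\ln|\mathcal Z|}N}+2\tau\right)\le3Kn\mu\left(\sqrt{\frac{\ln|\mathcal Z|}N}+\tau\right).\qquad\square$$

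## D. Omitted Proofs in Sections 3 and 6

*Proof of Lemma 1.* The output law minimizes the expected score plus $4/\varepsilon$ times its relative entropy from the uniform law. Comparison with a point mass bounds the expected excess empirical cost by $4\ln|\mathcal W|/(n\varepsilon)$.

By Hoeffding's maximal inequality, the largest deviation between empirical and expected cost over $\mathcal W$ has mean at most $\sqrt{2\ln(2|\mathcal W|)/n}$. This deviation is paid twice. □

*Proof of Lemma 4.* We have $P_j\Phi-Q\Phi=\alpha Q(f_j\Phi)$. Bessel's inequality, applied to each coordinate of $\Phi$, gives
$$\sum_j\|Q(f_j\Phi)\|^2\le Q\|\Phi\|^2\le1.$$
Now apply Theorem 2 and Cauchy–Schwarz. □

*Proof of Theorem 4.* Let $Q$ be uniform on $\{\pm1\}^d$. Put $\alpha=\min\{1,\sqrt d/(4Kn\mu)\}$ and $P_j=(1-\alpha c_j)Q$. Under $P_j$, coordinate $j$ has mean $-\alpha$ and the others have mean zero. A decision $w$ thus has regret $\alpha(1-w_j)$.

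Under $Q$, the average over $j$ of $\mathbb E\hat w_j$ is $1/d$. Since $\hat w_j\in[0,1]$, Lemma 4 gives
$$\frac1d\sum_j\mathbb E_{P_j}\hat w_j\le\frac1d+\frac14\le\frac34.$$
Some $j$ therefore has $\mathcal R(P_j)\ge\alpha/4$. □

*Proof of Theorem 5.* (i) Let $Q$ be uniform on $\{\pm1\}^{p+1}$. Then $P_I=(1+c\chi_I(x))Q$, and the functions $c\chi_I(x)$ are orthonormal.

The expected cost of a policy $w$ under $P_I$ is its Fourier coefficient $w_I=\mathbb E_x[\chi_I(x)w(x)]\in[-1,1]$. By Parseval's identity, the average of $|w_I|$ over $\mathcal I$ is at most $|\mathcal I|^{-1/2}$ for every $w$. Apply this to the output of a run on $Q$, and then use Lemma 4:
$$\frac1{|\mathcal I|}\sum_{I\in\mathcal I}\mathbb E_{P_I}|\hat w_I|\le\frac{1+Kn\mu}{\sqrt{|\mathcal I|}}.$$
This proves (i).

(ii) Let $|I|=k$. The predictors $\pm\sum_{j\in I}x_j$ never vanish, and they induce the policies $\mp\operatorname{sign}\sum_{j\in I}x_j$.

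Average $\chi_I(x)\operatorname{sign}\sum_{j\in I}x_j$ over one coordinate of $I$. The result is zero unless the other $k-1$ coordinates sum to zero, in which case it is $(-1)^{(k-1)/2}$. One of the two policies therefore has expected cost
$$-2^{1-k}\binom{k-1}{(k-1)/2}\le-\frac1{\sqrt{2k}}.$$
Apply (i) to the family of all sets of size $k$. □

*Proof of Theorem 6.* The bounds for the exponential mechanism follow from Lemma 1. In (i), $|\mathcal W|=d$. In (ii), a policy is determined by the signs of $2^p$ linear forms in $p$ variables, so the usual count for hyperplane arrangements gives $|\mathcal W|\le2^{O(p^2)}$.

For the one-step method, take $g_{1,i}(c)=\mu c/(2\sqrt d)$, predict $\hat c=2\sqrt d\,y_1/(n\mu)$, and output $w^*(\hat c)$. Each coordinate of $\hat c-\mathbb Ec$ is centered and subgaussian with variance proxy $1/n+4d/(n\mu)^2$. Hence
$$\mathcal R(P)\le2\,\mathbb E\max_j|\hat c_j-\mathbb Ec_j|\le2\sqrt{2\ln(2d)}\left(\frac1{\sqrt n}+\frac{2\sqrt d}{n\mu}\right).\qquad\square$$
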